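# A Short Proof of Signature Vector Unimodality for Non-Parametric Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localization of a source whose energy decays with distance according to an unknown law is considered. Chen and Mitra showed that the dominant singular vectors of the sampled energy matrix are unimodal and peak at the row and column of the source. A proof of this theorem in a few lines is given, without matrix powers, induction, limits, or the Perron–Frobenius theorem. The absolute value of any dominant right singular vector is a non-negative combination of the rows, and this one fact gives both the shape and the uniqueness of the vector. As supplements, the symmetry property is derived by the same argument, and the noiseless $\mathcal O(1/M^{1.5})$ squared error bound is proved for one uniform sample per cell, with no regularity conditions on the estimation error.

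## I. Introduction

In underwater search and gas leak detection, the received energy is known to fall with range, but the law of decay is seldom available. Matrix methods address this by placing the measurements on a grid and reading the source position from singular vectors. The early analyses [1], [2] required the field to factor into functions of the two coordinates.

Chen and Mitra removed this requirement with their main theorem [3, Theorem 1]: for every decreasing propagation law, the two dominant singular vectors are unimodal, and their peaks identify the cell of the source. This result underlies their algorithms and later work on counting sources [4] and on active sampling [5]. Their proof, the only published one we know, has four stages. It shows that the columns of the Gram matrix are unimodal, extends this to all powers by induction, invokes the Perron–Frobenius theorem to make the top eigenvalue simple, and takes a limit of normalized powers.

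This paper establishes the shape first and obtains uniqueness from the shape. The contributions are as follows:

- We prove the unimodality theorem in full from the extremal characterization of the largest singular value. The entire proof is Appendix A, which uses no other result of this paper.
- We obtain the symmetry property [3, Proposition 1] by the same argument, without its convergence hypothesis.
- We derive the error bound of [3, Theorem 2] through a triangle inequality. For one uniform sample per cell, its regularity conditions become unnecessary.

Passing to absolute values in a Rayleigh quotient is a classical step in proofs of Perron's theorem [6], and locating dominant eigenvectors in invariant cones is also classical [7]. What we add is the observation that the common peak does the work usually done by irreducibility.

Section II fixes the model, Section III presents the structural results, Section IV treats the localization error, and Section V concludes. Statement and equation numbers from [3] refer to its arXiv version.

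*Notation:* $|z|$ is the entrywise absolute value of $z$. The symbol $\|\cdot\|$ stands for the Euclidean, $L^2$, or operator norm, and $\sigma_i(\cdot)$ for the $i$th largest singular value, counted with multiplicity.

## II. System Model

Divide the square $\mathcal A=[-L/2,L/2]^2$ into $N\times N$ cells of side $\delta=L/N$. Cell $(i,j)$ has center $(x_j,y_i)$, where both coordinate sequences are increasing. A source of power $\alpha>0$ at $s=(s_1,s_2)\in\mathcal A$ has the energy matrix

$$
H_{ij}=\delta\,\alpha\,h\Big(\sqrt{(x_j-s_1)^2+(y_i-s_2)^2}\Big).
$$

The function $h$ is non-negative and non-increasing. We exclude the case $H=0$, in which the grid receives no energy. When several sources are present, [3] defines the signature vectors of each from its own matrix, so it suffices to treat one source.

The main theorem needs nothing more. The supplements in Sections III-B and IV also use the following assumption, which is part of the model of [3].

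**(A)** The function $h$ is $K_h$-Lipschitz and not identically zero, and $h(\|z-s\|)=0$ for $z\notin\mathcal A$.

## III. Localization Based on Unimodality

### A. The Unimodal Property

**Definition 1** (Signature vectors). The *signature vectors* of the source are unit vectors $u,v$ with $Hv=\sigma u$ and $H^{\mathrm T}u=\sigma v$, where $\sigma=\|H\|$.

**Definition 2** (Unimodal). A vector is *unimodal with peak at $n$* if it belongs to

$$
\mathcal U_n=\{z\in\mathbb R^N:\ 0\le z_1\le\dots\le z_n\ge\dots\ge z_N\ge0\}.
$$

As in [3], flat peaks are allowed. The set $\mathcal U_n$ is closed under non-negative linear combinations.

**Theorem 1** (Unimodal signature vectors [3]). *Let the source lie in cell $(m,n)$, possibly on its boundary. Then the largest singular value of $H$ is simple, so the pair $(u,v)$ is unique up to a common sign. For one choice of this sign, $u\in\mathcal U_m$ and $v\in\mathcal U_n$.*

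*Proof.* The proof is in Appendix A. ∎

*Remark 1* (Strict peaks). Suppose that the source is interior to its cell and that $h$ is strictly decreasing wherever it is positive. Since $u_m>0$ and $H_{mn}>0$, for $j\ne n$ we get

$$
\sigma(v_n-v_j)=\sum_i u_i(H_{in}-H_{ij})\ge u_m(H_{mn}-H_{mj})>0 .
$$

Thus the peak of $v$ is strict, and likewise that of $u$.

*Remark 2* (Bounded support). A field of bounded support can give $H$ zero columns, making $H^{\mathrm T}H$ reducible. A proof that takes simplicity from the Perron–Frobenius theorem must then isolate an irreducible block first. Appendix A needs no such step. It applies to every nonzero matrix with rows in $\mathcal U_n$ and columns in $\mathcal U_m$, that is, to the nonzero, non-negative unimodal matrices of [5].

### B. The Symmetry Property

Under (A), the continuous counterpart of $H/\alpha$, centered at the source, is the compact self-adjoint operator

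$$
(Tf)(y)=\int h\big(\sqrt{x^2+y^2}\big)f(x)\,dx
$$

on $L^2(\mathbb R)$. Put $\lambda=\|T\|>0$ and $\kappa=\lambda-\sigma_2(T)$.

For $z\in\mathbb R^N$, let $Jz$ be the linear interpolant of the values $z_j/\sqrt\delta$ at the grid coordinates, with value zero at all nodes of the grid continued beyond $\mathcal A$. Convexity of the square gives $\|Jz\|\le\|z\|$.

**Proposition 1** (Symmetry). *Under (A), we have $\kappa>0$, and $Tw=\lambda w$ for a unit-norm function $w$ that is non-negative, even, Lipschitz, compactly supported, and non-increasing on $[0,\infty)$. Write $w_l=w(\cdot-s_l)$. As $N\to\infty$,*

$$
\|Jv-w_1\|\to0,\qquad \|Ju-w_2\|\to0,\qquad \frac{\sigma_1(H)-\sigma_2(H)}{\alpha}\to\kappa .
$$

*Proof.* The proof is in Appendix B. ∎

In particular, the uniform limits assumed in [3, Proposition 1] must equal $w_1$ and $w_2$, and $\kappa$ is the gap parameter of [3].

### C. A Location Estimator

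For a compactly supported $f\in L^2(\mathbb R)$, the estimator of [3] is $\hat s(f)=\hat t/2$, where $\hat t$ is any maximizer of

$$
R(t)=\int f(x)f(t-x)\,dx .
$$

It is unchanged when $f$ is replaced by $-f$. It is also a minimum distance estimator of a center of symmetry, of the kind studied by Beran [8], so the standard triangle inequality argument for such estimators [9] applies.

**Lemma 1** (Stability). *Let $D(t)=\|w-w(\cdot-t)\|$. For $l=1,2$,*

$$
D\big(2\hat s(f)-2s_l\big)\le4\|f-w_l\| .
$$

*Proof.* The reflection $S_tf=f(t-\cdot)$ is an isometry, and $\|f-S_tf\|^2=2\|f\|^2-2R(t)$ is smallest at $\hat t$. Put $\varepsilon=\|f-w_l\|$. Since $S_{2s_l}w_l=w_l$,

$$
D(\hat t-2s_l)=\|w_l-S_{\hat t}w_l\|\le2\varepsilon+\|f-S_{\hat t}f\|\le2\varepsilon+\|f-S_{2s_l}f\|\le4\varepsilon .\qquad∎
$$

## IV. Squared Error Bound for a Single Source

Consider the conservative construction of [3], with $M=N^2$ samples, one in each cell:

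$$
\mathsf H_{ij}=\delta\big(\alpha h(\|\mathsf z_{ij}-s\|)+\mathsf n_{ij}\big).
$$

We take $\mathsf z_{ij}$ uniform in cell $(i,j)$. The noise has mean zero and satisfies $|\mathsf n_{ij}|\le\bar\sigma_{\mathrm n}$. The pairs $(\mathsf z_{ij},\mathsf n_{ij})$ are independent across cells. Let $\hat u,\hat v$ be dominant singular vectors of $\mathsf H$, and set $\hat s=(\hat s(J\hat v),\hat s(J\hat u))$.

Put $\gamma=\|w'\|^2>0$. In the notation of [3], $\gamma=-\tau''(0)$, where $\tau$ is the autocorrelation of $w$.

**Theorem 2** (Squared error bound). *Assume (A) and fix $0<\nu<\gamma$. For all large $N$, with probability at least $1-2e^{-N}$,*

$$
\|\hat s-s\|^2\le\frac{C_0}{\kappa^2(\gamma-\nu)}\left(\frac{K_h^2L^4}{M^{1.5}}+\frac{L^2}{\sqrt M}\,\frac{\bar\sigma_{\mathrm n}^2}{\alpha^2}\right),\tag{1}
$$

*where $C_0$ is an absolute constant.*

*Proof.* The proof is in Appendix C. ∎

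*Remark 3* (Comparison of hypotheses). Theorem 2 of [3] does not specify a sampling law. It imposes two conditions on the estimation error [3, (17)–(18)], involving a constant $C_e$, and its proof treats the entries of $\mathsf H-H$ as independent with mean zero. Appendix C also covers that setting, where (1) holds with the factor $C_e$ that appears in [3].

## V. Conclusions

The signature vectors inherit their shape from the rows and columns of the energy matrix, and that shape forces them to be unique. The same reasoning applies to the continuous field and leads to the error bound under full observation. The matrix completion bound and the two-source rotation result [3, Theorems 3 and 4] are separate statements that are not treated here.

## Appendix A: Proof of Theorem 1

As the source lies in cell $(m,n)$, the numbers $|x_j-s_1|$ are non-increasing up to $j=n$ and non-decreasing from there on. Hence every row of $H$ lies in $\mathcal U_n$. Likewise, every column lies in $\mathcal U_m$.

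Let $\mathcal V\ne\{0\}$ be the kernel of the positive semidefinite matrix $\sigma^2I-H^{\mathrm T}H$, so that $z\in\mathcal V$ exactly when $\|Hz\|\ge\sigma\|z\|$. If $z\in\mathcal V$, then $|z|\in\mathcal V$, because $\|H|z|\|\ge\|Hz\|$. Therefore

$$
|z|=\sigma^{-2}H^{\mathrm T}\big(H|z|\big)\in\mathcal U_n,\tag{2}
$$

the middle expression being a non-negative combination of the rows of $H$.

By (2), $z_n=0$ forces $z=0$. The linear map $z\mapsto z_n$ is thus injective on $\mathcal V$, so $\dim\mathcal V=1$. For a unit $z\in\mathcal V$, the vector $v=|z|$ spans $\mathcal V$ and lies in $\mathcal U_n$. Finally, $u=Hv/\sigma$ is a non-negative combination of the columns of $H$, so $u\in\mathcal U_m$. ∎

## Appendix B: Proof of Proposition 1

### A. The Continuous Signature

Every function $Tf$ is even, Lipschitz, and compactly supported. If $f\ge0$, then $Tf$ is also non-negative and non-increasing on $[0,\infty)$.

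The space $\mathcal V=\ker(\lambda^2I-T^2)$ is nonzero by compactness, and it lies in the range of $T$. As in (2), each $z\in\mathcal V$ satisfies $|z|=\lambda^{-2}T(T|z|)$, so $z(0)=0$ forces $z=0$. Hence $\dim\mathcal V=1$, which gives $\kappa>0$, and $\mathcal V$ is spanned by a unit function $w$ of the stated shape. The function $Tw/\lambda$ is also a non-negative unit element of $\mathcal V$, so it equals $w$.

### B. Convergence Analysis

We use a form of Wedin's perturbation argument [10].

**Lemma 2** (Perturbation). *Let a matrix $A$ have dominant singular vectors $\hat u,\hat v$, and let $\sigma_2(A)\le\mu-\kappa/2$. Suppose that*

$$
\|Ap-\mu q\|\le r,\qquad\|A^{\mathrm T}q-\mu p\|\le r,
$$

*and that $\|p\|$ and $\|q\|$ are within $\eta$ of $1$. Then $p$ is within $4r/\kappa+\eta$ of $\hat v$ or $-\hat v$. The same holds for $q$ and $\pm\hat u$.*

*Proof.* Let $p_\perp$ and $q_\perp$ be the components orthogonal to $\hat v$ and $\hat u$, respectively. Projecting the two residuals gives

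$$
\mu\|q_\perp\|\le\sigma_2(A)\|p_\perp\|+r,\qquad \mu\|p_\perp\|\le\sigma_2(A)\|q_\perp\|+r .
$$

The larger of the two norms is therefore at most $2r/\kappa$. Writing $p=a\hat v+p_\perp$, we have $\big||a|-1\big|\le\|p_\perp\|+\eta$, which proves the claim for $p$. The claim for $q$ is symmetric. ∎

Identify $z\in\mathbb R^N$ isometrically with the step function equal to $z_j/\sqrt\delta$ on the $j$th grid interval and zero outside $[-L/2,L/2]$. Let $P$ be the orthogonal projection onto these functions. A matrix $A$ becomes the integral operator whose kernel equals $A_{ij}/\delta$ on cell $(i,j)$.

Let $T_s$ have kernel $h(\|(x,y)-s\|)$. It has the same singular values as $T$, with $T_sw_1=\lambda w_2$ and $T_s^*w_2=\lambda w_1$. This kernel and the functions $w_l$ are Lipschitz and vanish outside the gridded region. Hence

$$
\|H/\alpha-T_s\|,\quad\|T_s(I-P)\|,\quad\|T_s^*(I-P)\|,\quad\|(I-P)w_l\|\quad\text{are all }\mathcal O(\delta),\tag{3}
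$$

and $\|Pw_l\|=1-\mathcal O(\delta^2)$.

Singular values are $1$-Lipschitz in the operator norm, so the normalized gap converges to $\kappa$. Apply Lemma 2 with $A=H/\alpha$, $\mu=\lambda$, $p=Pw_1$, $q=Pw_2$, and $r=\mathcal O(\delta)$. Since $u,v,p,q$ are non-negative, it gives $\|v-p\|\to0$ and $\|u-q\|\to0$. The proposition follows because $\|J\|\le1$ and, by Lipschitz continuity, $\|JPw_l-w_l\|\to0$. ∎

## Appendix C: Proof of Theorem 2

### A. The Interpolation Error

Integrating a radial function in one variable gains half a derivative, as for the Radon transform [11]. We prove the consequence that we need.

**Lemma 3** (Interpolation). *For $l=1,2$, $\|JPw_l-w_l\|=o(\delta^{3/2})$.*

*Proof.* Take Fourier transforms, denoted by a tilde, with the kernel $e^{-2\pi ix\xi}$. The transform of $h(\sqrt{x^2+y^2})$ has the form $g(\sqrt{\xi^2+\zeta^2})$. Since the gradient of the field is square-integrable, $B=\int_0^\infty\rho^3|g(\rho)|^2d\rho$ is finite. For every $\zeta$,

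$$
\int|\xi|^3\big|g(\sqrt{\xi^2+\zeta^2})\big|^2d\xi=2\int_{|\zeta|}^\infty(\rho^2-\zeta^2)\,\rho\,|g(\rho)|^2d\rho\le2B .
$$

The equation $Tw=\lambda w$ becomes $\lambda\tilde w(\xi)=\int g(\sqrt{\xi^2+\zeta^2})\tilde w(\zeta)\,d\zeta$, and $\tilde w\in L^1$ because $w,w'\in L^2$. Minkowski's inequality now gives $\int|\xi|^3|\tilde w(\xi)|^2d\xi<\infty$. By Plancherel's identity and dominated convergence, using $|e^{i\theta}-1|^2\le2|\theta|$,

$$
\|w'(\cdot+t)-w'\|^2=o(|t|)\qquad(t\to0).
$$

Let $Q$ be the union of two adjacent intervals of the continued grid. Between their centers, $JPw_l$ interpolates the two interval averages of $w_l$, a rule that reproduces affine functions. Subtract an affine function whose slope $c$ is the mean of $w_l'$ on $Q$. The squared error at each point between the centers is then at most

$$
\Big(\int_Q|w_l'-c|\Big)^2\le|Q|\int_Q|w_l'-c|^2=\frac12\iint_{Q\times Q}|w_l'(x)-w_l'(y)|^2dx\,dy .
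$$

Almost every pair $(x,y)$ belongs to at most two of the squares $Q\times Q$. Integrating and summing gives

$$
\|JPw_l-w_l\|^2\le\delta\int_{|t|\le2\delta}\|w'(\cdot+t)-w'\|^2dt=o(\delta^3).\qquad∎
$$

### B. The Case of Uniform Sampling

Under uniform sampling, $A=\mathsf H/\alpha$ has mean $PT_sP$. The entries of $E=A-PT_sP$ are independent, have mean zero, and are bounded in absolute value by

$$
b=\delta\big(\sqrt2K_h\delta+\bar\sigma_{\mathrm n}/\alpha\big).
$$

Every $N\times N$ random matrix with these three properties satisfies $\|E\|\le Cb\sqrt N$ with probability at least $1-2e^{-N}$, where $C$ is absolute [12, Theorem 4.4.5]. We work on this event. As $b\sqrt N\to0$, for large $N$ we have

$$
\sigma_2(A)\le\sigma_2(T)+\|E\|\le\lambda-\kappa/2 .
$$

Take $p=Pw_1$ and $q=Pw_2$. As usual for Galerkin approximations, the residual contains the projection error twice. By (3),

$$
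\|Ap-\lambda q\|=\|Ep-PT_s(I-P)(I-P)w_1\|\le\|E\|+\mathcal O(\delta^2).
$$

The same bound holds for $A^{\mathrm T}q-\lambda p$. With a suitable sign of $\hat v$, Lemmas 2 and 3 give

$$
\|J\hat v-w_1\|\le\frac{4Cb\sqrt N}{\kappa}+o(\delta^{3/2})\le\frac{5Cb\sqrt N}{\kappa}=:\varepsilon
$$

for large $N$, because $b\sqrt N\ge\sqrt{2L}\,K_h\delta^{3/2}$. Likewise, $\|J\hat u-w_2\|\le\varepsilon$ with a suitable sign of $\hat u$.

The function $D$ of Lemma 1 is continuous, positive for $t\ne0$, and equal to $\sqrt2$ for large $|t|$. Also, $D(t)^2/t^2\to\gamma$ as $t\to0$. Hence $(\gamma-\nu)t^2\le D(t)^2$ whenever $D(t)$ is small enough. Since $\varepsilon\to0$, Lemma 1 applied to both coordinates yields

$$
\|\hat s-s\|^2\le\frac{8\varepsilon^2}{\gamma-\nu}.\tag{4}
$$

Substituting $b^2N\le4K_h^2L^4/N^3+2L^2\bar\sigma_{\mathrm n}^2/(\alpha^2N)$ and $M=N^2$ proves (1). ∎

### C. The Setting of Remark 3

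Now $E=(\mathsf H-H)/\alpha$ has the three properties above, so again $\|E\|\le Cb\sqrt N$ with probability at least $1-2e^{-N}$. For large $N$, Lemma 2 with $A=\mathsf H/\alpha$, $p=v$, $q=u$, and $\mu=\sigma/\alpha$ gives $\|\hat v-v\|\le4\|E\|/\kappa$, where $\hat v$ is oriented so that $v^{\mathrm T}\hat v\ge0$.

Put $f=J\hat v$. For large $N$, condition (17) of [3], used only at the shift $2s_1$, gives

$$
|\langle w_1,f-w_1\rangle|\le C_e\,|v^{\mathrm T}(\hat v-v)|=\tfrac12C_e\|\hat v-v\|^2 .
$$

Since $\|f\|\le1=\|w_1\|$,

$$
\|f-w_1\|^2\le-2\langle w_1,f-w_1\rangle\le C_e\|\hat v-v\|^2 .
$$

The condition is imposed in [3] for all rotations of the axes, so the same estimate holds for $\hat u$. Thus (4) applies with $\varepsilon=4C\sqrt{C_e}\,b\sqrt N/\kappa$, which gives (1) with $C_0C_e$ in place of $C_0$. ∎
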